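# The Frank-Wolfe Theorem for Concave Polynomial Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a possibly nonconvex quadratic function over a polyhedral set, subject to finitely many inequalities $p_j(T_jx)\ge 0$, where the $p_j$ are nonconstant convex polynomials and the $T_j$ are affine maps. Such constraint sets are retractive, but their asymptotic directions need not be horizon directions, so the extended Frank-Wolfe Theorem of Bertsekas and Tseng need not apply. We determine the lists of polynomials for which a finite optimal value is always attained. Define the order of a convex polynomial to be $\infty$ if it is affine or bounded below, and otherwise to be the least degree, larger than 1, of its restrictions to lines. Attainment holds for all quadratic costs, polyhedral sets, and affine maps if and only if no two polynomials in the list have orders $(2,2)$ or $(2,4)$. We also show that finitely many concave inequalities with superquadratic nonlinear part can be added to the constraints in the Bertsekas-Tseng theorem. For a given concave polynomial system, the only obstruction to such an addition is a plane section bounded by a parabola.

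## 1. INTRODUCTION

This paper asks when a quadratic function $f$, not necessarily convex, attains a finite infimum $f^*$ over a set

$$X=\{x\in X_0\mid p_j(x)\ge 0,\ j=1,\ldots,r\},\tag{1.1}$$

where $X_0\subset\Re^n$ is closed and the functions $p_j:\Re^n\mapsto\Re$ are convex. We refer to these constraints as *concave inequalities*; they are also known as reverse convex constraints. We call a set a *Frank-Wolfe set* if it is empty, or if every quadratic function that is bounded below on it attains its infimum there. Polyhedral sets have this property [FrW56].

Bertsekas and Tseng [BeT04] approach such questions through the following notions. A vector $d\neq0$ is an *asymptotic direction* of a closed set $X$ if some sequence $\{x_k\}\subset X$ satisfies $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d/\|d\|$. It is *retractive* if, for every such sequence and every $\overline\alpha>0$, we have $x_k-\alpha d\in X$ for all $\alpha\in(0,\overline\alpha]$ once $k$ is large enough. It is a *local horizon direction* if, for each $x\in X$, we have $x+\alpha d\in X$ for all large $\alpha$. The set $X$ is *retractive* if all its asymptotic directions are. We call $X$ an *RH set* if they are also local horizon directions.

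Proposition 4.5 of [BeT04] states that RH sets are Frank-Wolfe sets. The same paper shows that concave inequalities always define retractive sets, but may violate the horizon condition. This happens for each of the plane sets

$$\{z\le y^2\},\qquad\{z\le y^4\},\qquad\{z\le y^6\},$$

which have the same asymptotic, retractive, and local horizon directions. We will see that the three behave differently as constraints.

Define the *order* $\nu(p)$ of a convex polynomial $p$ to be $\infty$ if $p$ is affine or bounded below. Otherwise, let $\nu(p)$ be the least degree, larger than 1, of the restrictions of $p$ to lines; by convexity, it is even. For example, $y^4-z$ has order 4, $y_1^2+y_2^4-z$ has order 2, and $\|x\|^2-1$ has order $\infty$. Our results are as follows.

(a) Let $X_0$ be polyhedral and the $p_j$ be nonconstant convex polynomials. Then (1.1) is a Frank-Wolfe set *provided no two of the $p_j$ have orders $(2,2)$ or $(2,4)$*. Every list containing such a pair yields a counterexample after affine substitutions of the variables (Prop. 4.3). Thus any number of inequalities of order at least 4 is allowed. So is one arbitrary concave polynomial inequality, together with any number of order at least 6.

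(b) Let $X_0$ be an RH set, and let $p_j(x)=h_j(A_jx)+c_j'x$, where $h_j$ is convex and $h_j(y)/\|y\|^2\to\infty$ as $\|y\|\to\infty$. Then (1.1) is a Frank-Wolfe set (Prop. 3.3). The case $r=0$ is the theorem of Bertsekas and Tseng.

(c) A given system of concave polynomial inequalities yields a Frank-Wolfe set with every RH set $X_0$, possibly involving additional variables, if and only if its solution set has no parabolic section in the sense of Definition 3.1 (Prop. 3.4).

Most earlier extensions of the Frank-Wolfe Theorem concern inequalities in the opposite direction. Luo and Zhang [LuZ99] showed that one convex quadratic inequality may be added to a polyhedral set, but not two. Lee, Li, and Pham [LLP26] recently extended this to one convex polynomial inequality, proving a conjecture of Belousov and Klatte [BeK02]. The case $r=1$ of (a) is the concave counterpart of their theorem.

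Kummer [Kum77] treated the vector sum of a compact set and a polyhedral cone, and Martínez-Legaz, Noll, and Sosa [MNS19] showed that no other closed convex cone can be used there. Del Pia and Sommerfeld [DeS26], whose focus is on integer variables, obtain attainment for nonconvex quadratic constraints when the feasible set is bounded modulo the directions along which all constraints are linear. These results do not cover even the single constraint $z\le y^4$, and we are not aware of an earlier classification for concave inequalities.

Our method is to replace the half-lines in the horizon condition by polynomial curves. We use the minimum norm argument of [BeT04], whose Example 3.7 also employs curves of degree 2, for the purpose of computing asymptotic directions. Section 2 identifies the curves that stay feasible. Section 3 uses curves of degree 2 to prove (b) and (c), and Section 4 uses curves of degree 4 to prove (a).

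A prime denotes transpose, $\|\cdot\|$ is the Euclidean norm, and ri denotes relative interior. The quadratic part of $f$ is $x'Qx$, with $Q$ symmetric, so that $f(v+a)=f(v)+\nabla f(v)'a+a'Qa$. We use two facts from [BeT04]. The set (1.1) is retractive whenever $X_0$ is (Props. 2.2 and 2.6 there). The vector sum of a compact set and a polyhedral cone, and in particular a polyhedral set, is an RH set (Prop. 2.5 and Example 3.3 there).

## 2. ESCAPE CONES

An asymptotic direction records only the fastest growing part of a sequence. We need the slower parts as well. Decompositions of the following kind are known; see, e.g., [DST22].

**Definition 2.1:** A sequence $\{\lambda^k\}\subset\Re^s$ is *graded* if $\lambda_i^k\to\infty$ for all $i$, and $\lambda^k_{i+1}/\lambda^k_i\to0$ for $i<s$. A sequence $\{x_k\}$ is *expanded* if

$$x_k=v_k+a_k,\qquad a_k=\sum_{i=1}^s\lambda_i^kd_i,\tag{2.1}$$

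where $s\ge0$, the $d_i$ are linearly independent, $\{\lambda^k\}$ is graded, and $v_k$ converges to some $\overline v$. We denote by $L$ the span of the $d_i$. A linear function $\ell$ is *increasing* if $\ell(a_k)\to\infty$. An *escape cone* is a set

$$N=\{a\in L\mid \ell_j(a)\ge0,\ j=1,\ldots,m\},$$

where $m\ge0$ and the $\ell_j$ are increasing. For an integer $\theta\ge1$, a *$\theta$-curve in $N$* is a polynomial map $a:\Re\mapsto L$ of degree at most $\theta$ such that $\ell_j(a(t))\to\infty$ as $t\to\infty$, for all $j$.

If a linear function $\ell$ does not vanish on $L$, then $\ell$ or $-\ell$ is increasing, according to the sign of the first nonzero number $\ell(d_i)$. Hence every escape cone contains $d_1$ when $s\ge 1$. It also has nonempty interior in $L$, since $a_k$ satisfies its inequalities strictly for large $k$. Finite intersections of escape cones are escape cones.

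The limit condition on a $\theta$-curve says that, for each $b\in L$, we have $a(t)\in b+N$ for large $t$. It therefore persists when $N$ is enlarged. For $w\in\text{ri}(N)$, the map $tw$ is a 1-curve and $t^2d_1+tw$ is a 2-curve.

**Proposition 2.1:**

(a) Every sequence has an expanded subsequence.

(b) If $s\ge1$, every escape cone contains an escape cone generated by a basis $e_1=d_1,e_2,\ldots,e_s$ of $L$ in which the coordinates of $a_k$ are graded.

**Proof:** (a) If there is a convergent subsequence, take $s=0$. Otherwise, pass to a subsequence with $x_k/\|x_k\|\to d_1$, and let $\lambda_1^k=d_1'x_k$. The vectors $x_k-\lambda_1^kd_1$ are orthogonal to $d_1$ and have norm $o(\lambda_1^k)$. Expand them by induction on the dimension.

(b) Let $e_1=d_1$ and $e_i=Me_{i-1}+d_i$. For large $M$, each of the finitely many increasing functions defining the cone is nonnegative at every $e_i$. The coordinates of $a_k$ are $\lambda_i^k-M\lambda_{i+1}^k$, with $\lambda^k_{s+1}=0$. These are graded, so the coordinate functions are increasing. **Q.E.D.**

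### Steep Functions

**Definition 2.2:** A function $p:\Re^n\mapsto\Re$ is *$\theta$-steep* if $p(x)=h(Ax)+c'x$, where $A$ is a matrix, $h$ is a real-valued convex function, and one of the following holds as $\|y\|\to\infty$:

(1) $h(y)/\|y\|^\theta\to\infty$.

(2) $h(y)\to\infty$ and $c=0$.

Affine functions are $\theta$-steep for all $\theta$ (take $A=0$). Steepness is preserved by affine substitutions of the variables.

The next proposition collects known properties of convex polynomials (see [BeK02] and Section 2 of [LLP26]), with a short proof for completeness. We say that $p$ has *degree at most $\theta$ along $d$* if $t\mapsto p(x+td)$ has degree at most $\theta$.

**Proposition 2.2:** Let $p$ be a convex polynomial, let $c=\nabla p(0)$, and let $\theta\ge1$ be an integer.

(a) Whether $p$ has degree at most $\theta$ along $d$ does not depend on $x$. The directions of degree at most 1 form a subspace $E$, and $p(x+d)=p(x)+c'd$ for all $x$ and all $d\in E$.

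(b) If $p$ has degree at most 2 along $d$, the coefficient of $t^2$ in $p(x+td)$ does not depend on $x$, and $\nabla p(x)'d$ is affine in $x$.

(c) We have $p(y)/\|y\|\to\infty$ as $\|y\|\to\infty$ in $E^\perp$. If $\theta<\nu(p)$, then $p$ is $\theta$-steep. If $\nu(p)<\infty$, then $c'd\ne0$ for some $d\in E$.

**Proof:** For any $x,y$ and $\tau\in(0,1)$, convexity gives

$$p(x+td)\le(1-\tau)\,p\Big(y+\frac{t}{1-\tau}d\Big)+\tau\, p\Big(y+\frac{x-y}{\tau}\Big).\tag{2.2}$$

Since $p$ has an affine minorant, a degree bound $\theta$ at $y$ carries over to $x$. For $\theta=1$, letting $t\to\pm\infty$ shows that the slopes agree. Thus $d\in E$ if and only if $p(x+td)=p(x)+tc'd$ for all $x,t$, which proves (a).

For (b), divide (2.2) by $t^2$, let $t\to\infty$ and then $\tau\to0$, and exchange $x$ and $y$. The coefficient of $t^2$ is therefore constant. Hence $p(x)+t\nabla p(x)'d$ is convex in $x$ for every real $t$, so $\nabla p(x)'d$ is both convex and concave.

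For (c), suppose that the degree along every nonzero $y\in E^\perp$ exceeds $\theta$. This is true if $\theta=1$, or if $\theta<\nu(p)<\infty$. Write $h(y)=p(y)-p(0)-c'y$ as a sum of homogeneous parts $h_i$. By compactness, $\max_{i>\theta}|h_i(y)|\ge\delta>0$ on the unit sphere of $E^\perp$. The function $h(ty)$ is nonnegative and nondecreasing for $t\ge0$. By equivalence of norms on polynomials of bounded degree, there is a $\kappa>0$ such that

$$h(Ty)=\max_{0\le t\le1}\Big|\sum_ih_i(y)T^it^i\Big|\ge\kappa\delta T^{\theta+1},\qquad \forall\ T\ge1,\ y\in E^\perp,\ \|y\|=1.$$

If $\pi$ is the orthogonal projection on $E^\perp$, then $p(x)=p(\pi x)+c'(x-\pi x)$, so $p$ is $\theta$-steep.

Finally, if $c\perp E$, then $p(x)=p(\pi x)$ with $p$ coercive on $E^\perp$. In this case $p$ is bounded below and is $\theta$-steep for all $\theta$. Conversely, if $p$ is bounded below, then $c\perp E$ by (a). This proves the remaining assertions. **Q.E.D.**

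In particular, every convex polynomial is 1-steep. We say that $p$ is *constant along $L$* if $p(x+a)=p(x)$ for all $x\in\Re^n$ and $a\in L$.

**Proposition 2.3:** Let $p$ be $\theta$-steep, and let $\{x_k\}$ be an expanded sequence with $p(x_k)\ge0$ for all $k$. Then either $p$ is constant along $L$, or there is an escape cone $N$ such that $p(v+a(t))\to\infty$ for every $v\in\Re^n$ and every $\theta$-curve $a$ in $N$.

**Proof:** Suppose that $A$ does not vanish on $L$. Then some row of $A$, or its negative, defines an increasing function $\ell$. Let $N=\{a\in L\mid\ell(a)\ge0\}$. For a $\theta$-curve in $N$, the polynomial $\ell(a(t))$ tends to $\infty$, so $\|A(v+a(t))\|\ge\epsilon t$ for some $\epsilon>0$ and all large $t$. Since $c'a(t)=O(t^\theta)$, either condition of Definition 2.2 gives the conclusion.

If $A$ vanishes on $L$, then $c'a_k=p(x_k)-p(v_k)$ is bounded below. So $c'a$ either vanishes on $L$ or is increasing. In the latter case take $N=\{a\in L\mid c'a\ge0\}$. **Q.E.D.**

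### Escape Cones of RH Sets

The definition of an RH set involves one direction at a time. Nonetheless, it forces the set to contain translates of whole escape cones.

**Proposition 2.4:** Let $\{x_k\}$ be an expanded sequence in an RH set $X_0$. There is an escape cone $N$ such that, for each $k$, we have $v_k+b+N\subset X_0$ for some $b\in L$. In particular, for each $k$ and every $\theta$-curve $a$ in $N$, we have $v_k+a(t)\in X_0$ for large $t$.

**Proof:** We use induction on $s$, taking $N=\{0\}$ if $s=0$. For $s\ge1$, let $d=d_1/\|d_1\|$, let $\pi$ be the orthogonal projection on $d^\perp$, and let

$$Y=\pi(X_0),\qquad U=\{x\mid d'x\ge\rho(1+\|\pi x\|)\}.$$

We can choose $\rho>0$ so that $x-\alpha d\in X_0$ for all $x\in X_0\cap U$ and $\alpha\in(0,1]$. Otherwise, the exceptions for $\rho=1,2,\ldots$ would form a sequence contradicting the retractiveness of $d$.

Suppose that $x\in U$ and $\pi x\in Y$. Since $d$ is a local horizon direction, $x+\beta d\in X_0$ for some $\beta\ge0$. Returning to $x$ within $U$ by steps of length at most 1, we find that $x\in X_0$. Thus

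$$X_0\cap U=\{x\in U\mid\pi x\in Y\}.\tag{2.3}$$

It follows that $Y=\{y\in d^\perp\mid y+\rho(1+\|y\|)d\in X_0\}$, which is closed. If $y_k\in Y$ tends to infinity with unit asymptotic direction $e$, then $y_k+\rho(1+\|y_k\|)d\in X_0$ has asymptotic direction $e+\rho d$. This is a retractive local horizon direction of $X_0$. Applying $\pi$, we see that $Y$ is an RH set.

The sequence $\{\pi x_k\}\subset Y$ is expanded along $\pi d_2,\ldots,\pi d_s$. Let $N_1$ be the cone supplied by the induction hypothesis, and define

$$N=\{a\in L\mid\pi a\in N_1,\ d'a\ge\rho\|\pi a\|_1\},$$

where $\|\cdot\|_1$ is the sum of the absolute values of the coordinates. The last inequality is a finite system of linear inequalities, each strict at $d_1$, so $N$ is an escape cone. Given $k$, choose $y\in\pi v_k+\pi(L)$ with $y+N_1\subset Y$. The point $x=y+\rho(1+\|y\|)d$ lies in $v_k+L$, and $x+N\subset X_0$ by (2.3). **Q.E.D.**

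## 3. PARABOLIC CURVES AND ASSOCIATED EXISTENCE THEOREMS

We first record how a quadratic form grows along a graded sequence. A symmetric matrix $H$, or its quadratic form, is *copositive* if $\mu'H\mu\ge0$ for all $\mu\ge0$.

**Proposition 3.1:** Let $H$ be copositive and let $\{\mu^k\}$ be graded.

(a) If $(\mu^k)'H\mu^k=O(\mu_1^k)$, the first row of $H$ vanishes.

(b) If $H_{mm}>0$, then $(\mu^k)'H\mu^k\ge\kappa(\mu_m^k)^2$ for some $\kappa>0$ and all large $k$.

**Proof:** Testing copositivity on vectors with two nonzero coordinates shows that a row with zero diagonal entry is nonnegative.

In (a), division by $(\mu_1^k)^2$ gives $H_{11}=0$. Hence $(\mu^k)'H\mu^k\ge2\mu_1^k\sum_{j>1}H_{1j}\mu_j^k$ for large $k$. Since $H_{1j}\ge0$ and $\mu_j^k\to\infty$, all $H_{1j}$ vanish.

In (b), let $j\le m$ be the first index with $H_{jj}>0$. The earlier rows and columns contribute nonnegative terms, and the remaining terms add up to $(H_{jj}+o(1))(\mu_j^k)^2$. **Q.E.D.**

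The next proposition shows how nonattainment on a retractive set produces a parabola along which the cost tends to $-\infty$.

**Proposition 3.2:** Let $X$ be a retractive closed set, and let $f$ be a quadratic function whose infimum $f^*$ over $X$ is finite and not attained. Then there is an expanded sequence $\{x_k\}\subset X$, with $s\ge1$ and $f(x_k)\to f^*$, that has the following property. Suppose that $N$ is an escape cone and that, for every $k$ and $w\in\text{ri}(N)$, we have $v_k+tw\in X$ for large $t$. Then:

(a) $a'Qa\ge0$ for all $a\in N$, and $d_1'Qa=0$ for all $a\in L$.

(b) There is an index $k$ such that, for every $w\in\text{ri}(N)$ and all sufficiently small $\epsilon>0$,

$$\lim_{t\to\infty}f(v_k+t^2d_1+\epsilon tw)=-\infty.$$

**Proof:** Take $\gamma_k\downarrow f^*$ with $\gamma_k>f^*$, and let $x_k$ have minimum norm in $\{x\in X\mid f(x)\le\gamma_k\}$. Pass to an expanded subsequence. A limit point would be optimal, so $s\ge1$. For large $k$, the vector $x_k-d_1$ belongs to $X$ and has smaller norm than $x_k$. Hence

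$$f(x_k-d_1)>f(x_k).\tag{3.1}$$

Since $f$ is bounded below on $X$, we have $w'Qw\ge0$ on $\text{ri}(N)$, and hence on $N$. Moreover,

$$a_k'Qa_k=f(x_k)-f(v_k)-\nabla f(v_k)'a_k=O(\lambda_1^k).$$

Applying Prop. 3.1(a) in the basis of Prop. 2.1(b) completes the proof of (a).

By (a), Eq. (3.1) says that $\nabla f(v_k)'d_1<0$. Again by (a),

$$f(v_k+t^2d_1+\epsilon tw)=t^2\big(\nabla f(v_k)'d_1+\epsilon^2w'Qw\big)+O(t),$$

and (b) follows. **Q.E.D.**

**Proposition 3.3: (Superquadratic Concave Inequalities)** If $X_0$ is an RH set and $p_1,\ldots,p_r$ are 2-steep, then the set $X$ of (1.1) is a Frank-Wolfe set.

**Proof:** Assume the contrary. Since $X$ is retractive, Prop. 3.2 provides a sequence $\{x_k\}$. Let $N$ be the intersection of the cones given by Prop. 2.4, and by Prop. 2.3 with $\theta=2$. A function $p_j$ that is constant along $L$ is nonnegative on $v_k+L$. Therefore, for every $k$ and every 2-curve $a$ in $N$, we have $v_k+a(t)\in X$ for large $t$. This verifies the hypothesis on $N$ in Prop. 3.2. It also shows that the curves in part (b) of that proposition are eventually feasible, contradicting $f^*>-\infty$. **Q.E.D.**

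For example, the proposition allows any finite number of constraints $z\le|y|^\alpha$ with $\alpha>2$, or $z\le e^{|y|}$, where in each constraint $y$ and $z$ are arbitrary affine functions of $x$. The exponent 2 must be excluded, as the following modification of an example in [MNS19] shows.

**Example 3.1 (A Parabola and a Compact Set)**

Consider the constraints $y\ge0$, $0\le z\le y^2$, $u_2^2\le u_1\le1$, and the cost

$$\begin{aligned}f&=y^2-z+u_1z-2u_2y+u_1+1\\&=(1-u_1)(y^2-z)+(u_1-u_2^2)y^2+(u_2y-1)^2+u_1.\end{aligned}$$

All four terms of the last expression are nonnegative, and the last two cannot vanish together. For $y\ge1$, $z=y^2$, and $u=(y^{-2},y^{-1})$, the cost is $y^{-2}$. Thus the infimum is 0 and is not attained.

For polynomial inequalities, this example accounts for every failure.

**Definition 3.1:** A set $S\subset\Re^n$ has a *parabolic section* if there is an affine map $T:\Re^2\mapsto\Re^n$ such that, for all $y\ge0$ and $z\ge0$, we have $T(y,z)\in S$ if and only if $z\le y^2$.

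**Proposition 3.4:** Let $S=\{x\in\Re^n\mid p_j(x)\ge0,\ j=1,\ldots,r\}$, where the $p_j$ are convex polynomials. The following are equivalent:

(1) $(S\times\Re^l)\cap X_0$ is a Frank-Wolfe set for every $l\ge0$ and every RH set $X_0\subset\Re^{n+l}$.

(2) $S$ has no parabolic section.

**Proof:** If $T$ defines a parabolic section, let

$$X_0=\{(x,y,z,u)\mid x=T(y,z),\ y\ge0,\ z\ge0,\ u_2^2\le u_1\le1\}.$$

This is the sum of a compact set and a polyhedral cone, and Example 3.1 shows that (1) fails.

Conversely, suppose that (1) fails. A parabolic section of $S\times\Re^l$ projects to one of $S$, so we may assume that $l=0$. Apply Prop. 3.2 to $S\cap X_0$, with $N$ obtained from Prop. 2.4, and from Prop. 2.3 with $\theta=1$. Write $d=d_1$ and $v=v_k$, where $k$ is the index in Prop. 3.2(b). After scaling, there is a $w\in\text{ri}(N)$ with $f(v+t^2d+tw)\to-\infty$. This curve is eventually in $X_0$, so it is eventually outside $S$.

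Let $T_0(y,z)=v+yw+zd$. Constraints that are constant along $L$ hold on the whole range of $T_0$. Any other $p_j$ tends to $\infty$ along each half-line with direction $w+\alpha d$, $\alpha\ge0$. With $E_j$ and $c_j$ as in Prop. 2.2, there are three possibilities for such a constraint.

(i) $d\notin E_j$. Then $p_j$ also tends to $\infty$ along $d$. The closed convex set $\{(y,z)\ge0\mid p_j(T_0(y,z))\le0\}$ contains no half-line, so it is bounded.

(ii) $d\in E_j$ and $c_j'd\ge0$. Then $p_j(T_0(y,z))\ge p_j(v+yw)$ for $z\ge0$.

(iii) $d\in E_j$ and $c_j'd<0$. Then the constraint reads $z\le g_j(y)$, where $g_j(y)=p_j(v+yw)/|c_j'd|$. Since $g_j(y)-\alpha y\to\infty$ for all $\alpha\ge0$, the polynomial $g_j$ has degree at least 2.

In cases (i) and (ii), the constraint holds for all $z\ge0$ once $y$ is large. Hence case (iii) occurs. Let $g$ be the polynomial that is eventually smallest among the $g_j$. For some $y_0$, and all $y\ge y_0$ and $z\ge0$, we have $T_0(y,z)\in S$ if and only if $z\le g(y)$. Since $T_0(t,t^2)\notin S$ for large $t$, the degree of $g$ is exactly 2.

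Increasing $y_0$ and choosing $\kappa>0$ suitably, we have $g(y_0+\kappa y)=y^2+\alpha y+\beta$ with $\alpha,\beta\ge0$. The map $T(y,z)=T_0(y_0+\kappa y,\,z+\alpha y+\beta)$ defines a parabolic section. **Q.E.D.**

## 4. EXISTENCE OF OPTIMAL SOLUTIONS WITH A CONSTRAINT OF ORDER TWO

Example 3.1 uses the convex constraint $u_2^2\le u_1$. We now ask what happens when all the constraints accompanying a parabola are concave. Two further obstructions appear.

**Example 4.1 (Orders 2 and 2)**

Subject to $z\le y_1^2$ and $z+1\le y_2^2$, consider

$$f=(y_1^2-z)+(y_2^2-z-1)+(y_1-y_2)^2.$$

The three terms are nonnegative and cannot all vanish. Taking $y_1=\sqrt z$, $y_2=\sqrt{z+1}$, and $z\to\infty$ shows that the infimum is 0.

**Example 4.2 (Orders 2 and 4)**

Fix $\beta\ge0$. Subject to $y_1\ge0$, $z\ge1$, $z\le y_1^2$, and $z+1\le(y_2^2+\beta)^2$, consider

$$f=y_1^2-y_1-z+y_2^2+\beta.$$

Since $y_1\ge\sqrt z\ge1$, we have $y_1^2-y_1\ge z-\sqrt z$. Hence $f\ge\sqrt{z+1}-\sqrt z>0$. For large $z$, both nonlinear constraints can be made tight, and then this bound is achieved. The infimum is again 0 and is not attained.

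In Example 4.2 the cost keeps $y_1$ at $\sqrt z$, and the gain $-y_1$ is balanced by $y_2^2$, where $y_2$ must grow like $z^{1/4}$. The next proposition shows that no such balance is possible when all curves of degree 4 are available. We write points of $\Re^s$, $s\ge2$, as $(z,\mu)$, with $\mu=(\mu_2,\ldots,\mu_s)$.

**Proposition 4.1:** Let $g(\mu)$ be the sum of a nonzero positive semidefinite quadratic form $q(\mu)$ and a linear function. Let $\{(z^k,\mu^k)\}$ be graded, with $z^k\le g(\mu^k)$. Let

$$\phi(z,\mu)=\alpha z+\phi_0(\mu),$$

where $\phi_0$ is the sum of a copositive quadratic form and a linear function. Assume that $\phi$ is bounded below, as $t\to\infty$, along each polynomial curve of the form $\big(g(\mu(t)),\mu(t)\big)$ that has degree at most 4 and all of whose coordinates tend to $\infty$. Then one of the following holds:

(1) $\phi(z^k,\mu^k)\to\infty$.

(2) $\alpha\le0$ and $\phi(z,\mu)=\alpha\big(z-g(\mu)\big)$ for all $(z,\mu)$.

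In either case, $\phi(z^k,\mu^k)\ge0$ for large $k$.

**Proof:** Suppose that (1) fails, and pass to a subsequence along which $\phi(z^k,\mu^k)$ is bounded above. Since $\phi(z^k,\mu^k)\ge\alpha z^k-O(\mu_2^k)$, we have $\alpha\le0$. Define

$$\psi(\mu)=\phi\big(g(\mu),\mu\big)=\gamma'\mu+\mu'H\mu,$$

with $H$ symmetric. Then $\psi(\mu^k)\le\phi(z^k,\mu^k)$ is bounded above. It suffices to prove that $\psi$ vanishes identically.

Call $\mu(t)$ a *test curve* if $\big(g(\mu(t)),\mu(t)\big)$ is as in the hypothesis. If $w$ has positive coordinates and $q(w)>0$, then $tw$ is a test curve, so $w'Hw\ge0$. Such $w$ are dense in the nonnegative orthant, and hence $H$ is copositive.

Let $u_2,\ldots,u_s$ be the coordinate unit vectors, and let $\mathbf 1$ be their sum. Let $m$ be the first index with $q(u_m)>0$. Since $q$ is positive semidefinite, it depends only on $\mu_m,\ldots,\mu_s$. The inequality $z^k\le g(\mu^k)$ therefore gives $z^k=O\big((\mu_m^k)^2\big)$, so $\gamma'\mu^k=o\big((\mu_m^k)^2\big)$. By Prop. 3.1(b),

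$$H_{mm}=0.\tag{4.1}$$

Assume that $\psi$ is not identically zero, and let $\mu_i$ be the first variable on which it depends. Then $(\mu^k)'H\mu^k=O(\mu_i^k)$. By Prop. 3.1(a), applied to the coordinates $i,\ldots,s$, row $i$ of $H$ vanishes. Thus $\gamma_i\ne0$. A positive $\gamma_i$ would give $\psi(\mu^k)\to\infty$, so $\gamma_i<0$. There are two cases.

(i) $i<m$. Let

$$\mu(t)=\epsilon t^4u_i+t^2u_m+t\mathbf 1.$$

Since $q$ does not involve $\mu_i$, the polynomial $g(\mu(t))$ has degree 4 and leading coefficient $q(u_m)+O(\epsilon)$ for small $\epsilon>0$. So $\mu(t)$ is a test curve. By (4.1), $\psi(\mu(t))=\epsilon\gamma_it^4+O(t^3)\to-\infty$.

(ii) $i\ge m$. Choose $\delta>0$ so small that $\xi=u_m+\delta u_i$ satisfies $q(\xi)>0$. By the choice of $i$, we have $H\xi=0$ and $\gamma'\xi<0$. For every $\epsilon>0$,

$$\mu(t)=t^2\xi+\epsilon t\mathbf 1$$

is a test curve. For small $\epsilon$, we have $\psi(\mu(t))=(\gamma'\xi+\epsilon^2\mathbf 1'H\mathbf 1)t^2+O(t)\to-\infty$.

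Both cases contradict the hypothesis. **Q.E.D.**

We also need a fact that goes back to Hillestad and Jacobsen [HiJ80]: *the convex hull of a compact set $C$ defined by finitely many concave inequalities is a polytope.* To see this, suppose that two distinct extreme points $v,\tilde v$ of the convex hull have the same active constraints. A convex function that vanishes at both is nonnegative at $v+t(v-\tilde v)$ for $t>0$. This point therefore lies in $C$ for small $t$, contradicting the extremality of $v$. So there are finitely many extreme points. This is the property that the compact set in Example 3.1 lacks.

**Proposition 4.2: (One Arbitrary Concave Polynomial Inequality)** Let $p_0$ be a convex polynomial, and let $p_1,\ldots,p_r$ be 4-steep. Then

$$X=\{x\mid p_j(x)\ge0,\ j=0,1,\ldots,r\}$$

is a Frank-Wolfe set.

**Proof:** Assume that a quadratic $f$ has a finite unattained infimum $f^*$ over $X$, and take the sequence of Prop. 3.2. Intersect the cones given by Prop. 2.3, using $\theta=1$ for $p_0$ and $\theta=4$ for the other functions. Inside this intersection, choose an escape cone $N$ with generators $e_1=d_1,e_2,\ldots,e_s$ as in Prop. 2.1(b). The hypothesis on $N$ in Prop. 3.2 is then satisfied.

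*Step 1: The function $p_0$ is quadratic along $L$.* Let $E$ and $c$ be associated with $p_0$ as in Prop. 2.2. For $w\in\text{ri}(N)$, consider the curve $x(t)=v_k+t^2d_1+\epsilon tw$ of Prop. 3.2(b). It is eventually infeasible, but eventually satisfies the constraints $j\ge1$. Hence $p_0(x(t))<0$ for large $t$. In particular, $p_0$ is not constant along $L$, so it tends to $\infty$ along all directions in $\text{ri}(N)$.

If $d_1\notin E$, the superlinear growth of $p_0$ on $E^\perp$ would give $p_0(x(t))\to\infty$. Thus $d_1\in E$, and for large $t$,

$$p_0(v_k+\epsilon tw)+t^2c'd_1<0.$$

It follows that $c'd_1<0$, and that $p_0$ has degree at most 2 along $w$. Since $\text{ri}(N)$ is open in $L$, this degree bound holds along every direction in $L$. Furthermore, $L\not\subset E$, since otherwise $p_0$ would decrease along $w+\alpha d_1\in\text{ri}(N)$ for large $\alpha$. In particular, $s\ge2$. We rescale $e_1$ so that $c'e_1=-1$.

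*Step 2: A common parabola on all translates of $L$.* By Prop. 2.2(b), there is a positive semidefinite operator $G$ on $L$, with nullspace $L\cap E$, such that

$$p_0(v+a)=p_0(v)+\nabla p_0(v)'a+a'Ga,\qquad\forall\ v\in\Re^n,\ a\in L.$$

The projection of $\nabla p_0(v)-c$ on $L$ is linear in $v$ and orthogonal to $L\cap E$. It therefore equals $2GRv$ for some linear map $R:\Re^n\mapsto L$. Completing the square gives

$$p_0(v-Rv+a)=p_0(v-Rv)+c'a+a'Ga.$$

Define the continuous map

$$\sigma(v)=v-Rv+p_0(v-Rv)\,e_1,$$

and note that $\sigma(v)\in v+L$. We identify $a=ze_1+\sum_{i\ge2}\mu_ie_i$ with $(z,\mu)$. Since $Ge_1=0$ and $c'e_1=-1$, we obtain

$$p_0(\sigma(v)+a)=c'a+a'Ga=g(\mu)-z,\tag{4.2}$$

where $g$ does not depend on $v$ and has the form required in Prop. 4.1. Since $Qe_1\perp L$ by Prop. 3.2(a), we also have

$$f(\sigma(v)+a)=f(\sigma(v))+\phi_v(a),\qquad\phi_v(a)=\nabla f(v-Rv)'a+a'Qa.\tag{4.3}$$

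The function $\phi_v(a)$ is affine in $v$. For fixed $v$, it has the form required in Prop. 4.1, again by Prop. 3.2(a).

Write $x_k=\sigma(v_k)+b_k$. The vectors $b_k-a_k\in L$ are bounded, so the coordinates $(z^k,\mu^k)$ of $b_k$ are graded. By (4.2), they satisfy $z^k\le g(\mu^k)$.

*Step 3: Passage to the limit.* Let $J$ be the set of $j\ge1$ for which $p_j$ is constant along $L$. Choose a closed cube $B$ containing all the $v_k$, and let

$$C=\{v\in B\mid p_j(v)\ge0,\ j\in J\}.$$

This set contains all the $v_k$ and their limit $\overline v$. Its convex hull $P$ is a polytope with vertices in $C$.

Let $v\in C$, and let $a(t)=\big(g(\mu(t)),\mu(t)\big)$ be a 4-curve in $N$. Along $\sigma(v)+a(t)$, the function $p_0$ vanishes, the $p_j$ with $j\in J$ are nonnegative, and the other $p_j$ tend to $\infty$. Hence

$$\sigma(v)+a(t)\in X\qquad\text{for large }t.\tag{4.4}$$

By (4.3), Prop. 4.1 applies to $\phi_v$ for every $v\in C$. Applying it at the finitely many vertices of $P$, and using the affine dependence on $v$, we find that for all large $k$,

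$$\phi_v(b_k)\ge0,\qquad\forall\ v\in P.$$

Since $P$ is a polytope and $v_k\to\overline v$ within $P$, we have $2v_k-\overline v\in P$ for large $k$. Therefore

$$f(x_k)-f(\sigma(v_k))=\phi_{v_k}(b_k)=\tfrac12\phi_{\overline v}(b_k)+\tfrac12\phi_{2v_k-\overline v}(b_k)\ge\tfrac12\phi_{\overline v}(b_k)\ge0.$$

Letting $k\to\infty$, we see that $f(\sigma(\overline v))\le f^*$ and that $\phi_{\overline v}(b_k)$ is bounded. Thus alternative (2) of Prop. 4.1 holds for $\phi_{\overline v}$, which consequently vanishes on the surface $z=g(\mu)$.

Choose $w$ with positive coordinates and $q(w)>0$, where $q$ is the quadratic part of $g$, and let $a(t)=\big(g(tw),tw\big)$. By (4.3) and (4.4), the point $\sigma(\overline v)+a(t)$ is feasible for large $t$ and has cost $f(\sigma(\overline v))\le f^*$. This contradicts nonattainment. **Q.E.D.**

We can now give the classification. Polynomials that occur more than once in the list are counted separately.

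**Proposition 4.3: (Frank-Wolfe Theorem for Concave Polynomial Inequalities)** For $j=1,\ldots,r$, let $p_j:\Re^{n_j}\mapsto\Re$ be a nonconstant convex polynomial. The following are equivalent:

(1) For every $n$, every polyhedral set $X_0\subset\Re^n$, all affine maps $T_j:\Re^n\mapsto\Re^{n_j}$, and every quadratic function $f$, the problem

$$\begin{aligned}&\text{minimize}\quad f(x)\\&\text{subject to}\quad x\in X_0,\quad p_j(T_jx)\ge0,\ \ j=1,\ldots,r,\end{aligned}$$

has an optimal solution whenever its optimal value is finite.

(2) There are no indices $i\ne j$ with $\nu(p_i)=2$ and $\nu(p_j)\in\{2,4\}$.

**Proof:** Let (2) hold. If no order equals 2, all the functions $p_j(T_jx)$ are 2-steep by Prop. 2.2(c), and Prop. 3.3 applies. Otherwise, exactly one order equals 2 and all the others are at least 6. The remaining functions are then 4-steep, as are the affine functions defining $X_0$, and Prop. 4.2 applies.

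For the converse, consider a convex polynomial $p$ of order $\nu\in\{2,4\}$. By Prop. 2.2, there are vectors $w$ and $d$ such that $p(yw+zd)=p(yw)-z$, where $p(yw)$ has degree $\nu$ in $y$. An affine change of $y$ makes this polynomial monic and, if $\nu=4$, removes its cubic term. Adding an affine function of $y$ to $z$ changes its linear and constant terms arbitrarily. So an affine substitution turns $p$ into

$$y^2-z\quad\text{if }\nu=2,\qquad\qquad(y^2+\beta)^2-z\quad\text{if }\nu=4,$$

where $\beta\ge0$ by convexity.

If (2) fails, we can therefore choose $T_i$, $T_j$, and $X_0$ to reproduce the constraints of Example 4.1 or Example 4.2. Each remaining polynomial is nonconstant and convex, so it is positive at some point, and we let its affine map be constant at that point. The resulting problem violates (1). **Q.E.D.**

Condition (1) ranges over all affine substitutions, so a particular set whose polynomials violate (2) may still be a Frank-Wolfe set. This is the case, for example, when it has no parabolic section (Prop. 3.4).

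For concave quadratic inequalities $x'Q_jx+c_j'x+b_j\ge0$, with $Q_j$ positive semidefinite, the order is $\infty$ if $Q_j=0$ or $c_j$ lies in the range of $Q_j$, and is 2 otherwise. The inequalities of order $\infty$ are covered by Example 3.7 and Prop. 4.5 of [BeT04]. Proposition 4.3 shows that one inequality of order 2 may be added to any finite number of these, and that two in general may not.
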